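# How Long Must Foggy Windows Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-payoff games with partial observation are undecidable, whereas their fixed-window variants are decidable. As the windows grow, these variants approach the best mean payoff that finite-memory strategies can secure. Under perfect information, windows of length $O(1/\varepsilon)$ come within $\varepsilon$ of this value. In this paper, we determine the worst-case length under partial observation. For every $d$ we construct one arena, with at most $d+24$ states per observation, in which every sufficiently small precision $\varepsilon$ requires windows longer than $2^{(1/\varepsilon)^d}$, and as many memory states. Conversely, in every fixed arena with at most $k$ states per observation, window length and memory $2^{O((1/\varepsilon)^{k+1})}$ suffice. The worst-case exponent of $1/\varepsilon$ is therefore $k$, up to an additive constant.

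## 1 Introduction

In a *mean-payoff game* (MPG), Eve and Adam build an infinite path in a weighted graph, and Eve wants its long-run average weight to be large. When she sees the current state, she has an optimal strategy that uses no memory [8]. When she only has *partial observation*, the winner is undecidable [7].

*Window mean-payoff* (WMP) objectives, due to Chatterjee, Doyen, Randour and Raskin [3], ask that from every position the average reach the threshold within $\ell$ steps. Hunter, Pérez and Raskin [9] proved that these objectives remain decidable under partial observation when $\ell$ is given. They also proved that a finite-memory strategy which beats a mean-payoff threshold by $\varepsilon$ wins the WMP objective for some $\ell$. Windows thus provide decidable, conservative approximations of an undecidable objective.

The bound on $\ell$ in [9] depends on the memory of an unknown strategy, so it does not say how good these approximations are. Nor does the undecidability of the existence of a suitable $\ell$ [9], which concerns exact thresholds and varying arenas. For a fixed arena, one could still hope that the error is $O(1/\ell)$, as under perfect information, or at least polynomially small.

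In this paper we show that the error can decay more slowly than any prescribed negative power of $\log \ell$, and that it always decays at least as fast as some such power. Call the size of the largest observation the *width* of an arena. Our contributions are the following.

- First, for every $d$ we give an arena of width at most $d+24$ in which, for all small $\varepsilon$, precision $\varepsilon$ requires windows longer than $2^{(1/\varepsilon)^d}$ (Theorem 1). This holds for all three fixed-window objectives of [9].
- Second, in the same arena, $\varepsilon$-optimal strategies for the classical mean-payoff objective need more than $2^{(1/\varepsilon)^d}$ memory states (Theorem 1). Any other method that produces finite-state controllers must therefore pay the same price.
- Finally, in every fixed arena of width $k$, window length and memory $2^{O((1/\varepsilon)^{k+1})}$ suffice to come within $\varepsilon$ of the finite-memory value (Theorem 2). This removes the dependence on memory from the bound of [9], and shows that our examples are optimal up to an additive constant in the exponent of $1/\varepsilon$.

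The closest earlier work on approximation concerns the case in which Eve chooses a word and observes nothing. Colcombet and Daviaud [5] compare distance automata approximately, using normalized min-plus matrices and factorization forests. Daviaud, Guillon and Merlet [6] deduce that the tropical joint spectral radius can be approximated. Our upper bound borrows these tools, in the form of Colcombet's theorem for trees [4], but it must work on-line against an opponent. Our lower bound uses observations, and we do not determine the rate for blind arenas.

## 2 Preliminaries

**Weighted game arenas.** We use the model of [9]. A *weighted game arena* (WGA) $G=\langle Q,q_I,\Sigma,\Delta,w,Obs\rangle$ has finite sets of states $Q$ and actions $\Sigma$, an initial state $q_I$, transitions $\Delta\subseteq Q\times\Sigma\times Q$, and weights $w:\Delta\to\mathbb Z$. Every state has a successor under every action. The set $Obs$ partitions $Q$ into *observations*, one of which is $\{q_I\}$. We put $n=|Q|$ and let $W\ge1$ be an integer bounding the absolute weights. The *width* of $G$ is $\max_{o\in Obs}|o|$.

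**Plays and strategies.** A *concrete play* is an infinite path $q_0\sigma_0q_1\sigma_1\dots$ of $\Delta$ from $q_I$. Replacing its states by their observations gives a *play*, of which it is a *concretization*. A strategy for Eve maps play prefixes to actions. It has *memory $m$* if it is computed by a deterministic transducer with $m$ states that reads the observations. The *belief* of a play prefix is the set of last states of its concretizations.

**Objectives.** An objective is a set of plays. Eve *wins* it if she has a strategy all of whose plays lie in it. For a real threshold $\nu$, a play is in $\mathsf{MPInf}(\nu)$ if, in each concretization, the average weights of the prefixes have limit inferior at least $\nu$.

## 3 Approximating Mean-payoff with Windows

A position of a concrete play is *$(\nu,\ell)$-good* if, for some $1\le j\le\ell$, the next $j$ transitions have average weight at least $\nu$. A play belongs to

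- $\mathsf{DirFix}(\nu,\ell)$ if all positions of all its concretizations are good;
- $\mathsf{UFix}(\nu,\ell)$ if, for some $i$, all positions after $i$ of all its concretizations are good;
- $\mathsf{Fix}(\nu,\ell)$ if each concretization has only finitely many positions that are not good.

We have $\mathsf{DirFix}(\nu,\ell)\subseteq\mathsf{UFix}(\nu,\ell)\subseteq\mathsf{Fix}(\nu,\ell)\subseteq\mathsf{MPInf}(\nu)$. So we prove lower bounds for $\mathsf{Fix}$ and upper bounds for $\mathsf{DirFix}$.

The *finite-memory value* $\mathrm{val}(G)$ is the supremum of the $\nu$ for which Eve wins $\mathsf{MPInf}(\nu)$ with finite memory. Let $\ell_G(\varepsilon)$ be the least $\ell$ for which she wins $\mathsf{DirFix}(\mathrm{val}(G)-\varepsilon,\ell)$.

### 3.1 Relations between windows and memory

The following is essentially Theorem 1 of [9]. Proofs omitted from the text are in the appendices.

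**Lemma 1.** *Let a strategy with memory $m$ win $\mathsf{MPInf}(\nu)$, where $|\nu|\le W$. Every segment of length $t$ of a concrete play consistent with it has weight at least $\nu t-2Wmn$. Hence the strategy wins $\mathsf{DirFix}(\nu-\varepsilon,\lceil 2Wmn/\varepsilon\rceil)$ for all $\varepsilon>0$.*

In particular, $\ell_G(\varepsilon)$ is finite. For width $1$ we may take $m=1$ by [8], so $\ell_G(\varepsilon)=O(1/\varepsilon)$.

### 3.2 Lower bounds

**Theorem 1.** *For every $d\ge1$ there is a WGA $G_d$ of width at most $d+24$, with $\mathrm{val}(G_d)=0$, such that for all sufficiently small $\varepsilon>0$:*

1. *Eve does not win $\mathsf{Fix}(-\varepsilon,\ell)$ for any $\ell\le 2^{(1/\varepsilon)^d}$;*
2. *no strategy with memory at most $2^{(1/\varepsilon)^d}$ wins $\mathsf{MPInf}(-\varepsilon)$.*

*Even with infinite memory, Eve does not win $\mathsf{MPInf}(\nu)$ in $G_d$ for any $\nu>0$.*

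As in the undecidability proofs of [1, 7], Eve writes a computation in unary, and Adam secretly checks one linear inequality about it. Here, however, the threshold $-\varepsilon$ lets Eve violate a check at time $t$ by about $\varepsilon t$. We force her to double the scale at each step of the computation. Her slack then amounts to a relative error $O(\varepsilon)$ per step, and $N$ steps take time $2^{\Omega(N)}$. We then design a computation that ends under any positive amount of noise, but only very late.

**Affine machines.** An *affine machine* has $D$ registers holding non-negative reals, and a finite graph of *locations* whose edges are *instructions*. It has distinct initial and final locations. The final location is reachable from every location and has no outgoing instruction. Each instruction carries finitely many rational *constraints*
$$\alpha\cdot\theta+\beta\cdot\theta'+\gamma\ge0$$
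on the old and new register vectors $\theta,\theta'$. An equality counts as two constraints. A constraint $\theta_j-\theta'_j\ge0$ is called a *keep constraint*.

An *$\eta$-run of length $N$* is a sequence $\theta_0\tau_1\theta_1\dots\tau_N\theta_N$ with $\theta_i\in\mathbb R_{\ge0}^D$ in which

- the instructions $\tau_1,\dots,\tau_N$ lead from the initial to the final location, and
- each constraint of $\tau_i$ has left-hand side at least $-\eta$ at $(\theta_{i-1},\theta_i)$.

**The arena of a machine.** Multiply all constraints by a common denominator, which changes $\eta$ only by a constant factor. A *transcript* is a word $r_0r_1\cdots r_N\,\mathsf{end}$ whose *rounds* are
$$r_i=\tau_{i+1}\;a^{R_i}\#\,a^{X_{i,1}}\#\cdots a^{X_{i,D}}\#,\qquad R_i\ge1,\quad X_{i,j}\ge 0 .$$
Here $\tau_1,\dots,\tau_N$ lead from the initial to the final location, and $\tau_{N+1}$ is a special letter $\mathsf{stop}$. Round $i$ encodes $\theta_i=X_i/R_i$. The *checks of index $i$* are the following linear forms:

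- (C1) $DR_i-\sum_jX_{i,j}$;
- (C2) $R_i-2R_{i-1}$ and $2R_{i-1}-R_i$, if $i\ge1$;
- (C3) $2\alpha\cdot X_{i-1}+\beta\cdot X_i+\gamma R_i$ for each constraint of $\tau_i$, if $i\ge1$.

Each check has a *span* in the transcript. For (C1) it is round $i$. For a keep constraint on register $j$, it runs from the $\#$ before $a^{X_{i-1,j}}$ to the $\#$ after $a^{X_{i,j}}$. For every other check it consists of rounds $i-1$ and $i$. A check is *pending* when the first letter of its span has been read but the last has not.

A finite deterministic automaton, remembering the last two instructions and its place in the round, can follow the format and list the pending checks. The actions of the arena are the letters of transcripts. An action that would break the format is treated as a fixed action that does not.

The states are $q_I$, a sink $\top$ with loops of weight $0$, and pairs of an automaton state and a *track*. A track is $\mathsf{main}$, $\mathsf{timer}$, or a pending check. Pairs with the same automaton state form an observation, and $q_I$ and $\top$ are visible. The automaton component follows Eve's letters, and the tracks evolve as follows.

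- From $q_I$, the automaton starts afresh. Adam may enter $\mathsf{main}$, $\mathsf{timer}$, or any check whose span begins with the first letter. The weight is $0$.
- From $\mathsf{main}$, he may stay, or enter a check whose span begins with the current letter. On $\mathsf{end}$ he goes to $q_I$. All these weights are $0$.
- On $\mathsf{timer}$, he stays with weight $-1$ until $\mathsf{end}$, which leads to $\top$ with weight $0$.
- On a check, he stays until the last letter of its span, which leads to $q_I$. Each $a$ weighs the coefficient, in that check, of the number being written. Other letters weigh $0$.

Thus a path from $q_I$ back to $q_I$ through a check weighs exactly the value of that check.

While $X_{i,j}$ is being written, the pending keep checks of index $i$ concern registers $j'\ge j$, and those of index $i+1$ concern registers $j'\le j$. So at most $D+1$ keep checks are ever pending. If each instruction has at most $c$ other constraints, the width is at most
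$$2+1+4+(D+1)+2c=D+2c+8. \tag{1}$$
By always choosing $\mathsf{main}$, Adam obtains only zero weights. Hence no strategy wins $\mathsf{MPInf}(\nu)$ for $\nu>0$.

**Lemma 2.** *For each affine machine there is a constant $\kappa$ such that the following hold in its arena.*

1. *If there is an $\eta$-run of length $N$ whose values lie in $[0,1]$ and are multiples of $1/R$, for an integer $R\geq 1$, then Eve wins $\mathsf{MPInf}(-\kappa\eta)$ with memory at most $\kappa R2^N$.*
2. *If $\varepsilon$ is sufficiently small and every $\kappa\varepsilon$-run has length at least $N$, then Eve does not win $\mathsf{Fix}(-\varepsilon,\ell)$ for $\ell\le(3/2)^{N-1}$.*

**Example 1.** Take one register and three instructions: an initial one with constraint $\theta'\le0$, a loop with $\theta'\le\theta$, and a final one with $\theta\ge1$. Every $\eta$-run has length at least $1/\eta$. The values $0,1/R,2/R,\dots,1$ give a $(1/R)$-run of length $R+2$. By Lemmas 1 and 2, the arena has value $0$ and $\ell_G(\varepsilon)=2^{\Theta(1/\varepsilon)}$. Its width is at most $11$.

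**A machine that corrects its errors.** In Example 1 the errors add up. To survive more than $O(1/\eta)$ steps, we round them away. Noise-resistant computation with affine maps goes back to Asarin and Bouajjani [2]. We need a version that gains almost a factor $1/\eta$ with each additional register.

The machine $\mathcal M_d$ has registers $x_1,\dots,x_d,y,u,z$. In its *stage* $s$, the register $z$ holds a grid size $2^{-s}$, and $x_1,\dots,x_d$ hold the digits of a counter in base $2^s$. Each digit is regularly replaced by a grid point built from scratch in $y$. When the counter overflows, the grid size is halved.

Besides the initial and final ones, the locations are $A_{j,c}$ for $1\le j\le d+1$ and $B_{j,c}$ for $1\le j\le d$. Here $c\in\{0,1\}$ is a carry. In the table, $1\le j\le d$ and $b\in\{0,1\}$.

| Instruction | Locations | Constraints |
|---|---|---|
| init | initial $\to A_{1,1}$ | $x_1'+\dots+x_d'\le0,\ \ z'=\frac12$ |
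| begin | $A_{j,c}\to B_{j,c}$ | $y'=0,\ \ u'=1,\ \ z'=z$ |
| bit | $B_{j,c}\to B_{j,c}$ | $y'=\frac{y+b}2,\ \ u'=\frac u2,\ \ z'=z,\ \ u'\ge\frac34z$ |
| write | $B_{j,c}\to A_{j+1,0}$ | $u\le\frac32z,\ \ z'=u,\ \ y\le x_j+(c+\frac12)u,\ \ x_j'\le y$ |
| wrap | $B_{j,1}\to A_{j+1,1}$ | $u\le\frac32z,\ \ z'=u,\ \ x_j\ge1-\frac32u,\ \ x_j'\le0$ |
| next | $A_{d+1,c}\to A_{1,1}$ | $z'=z/2^c$ |
| halt | $A_{1,1}\to$ final | $z\le0$ |

Each instruction also has the keep constraint $x_i'\le x_i$ for every $x_i'$ absent from its row. Stage $1$ begins after init, and each use of next with $c=1$ begins a new stage.

**Lemma 3.** *For every $\eta>0$, the machine $\mathcal M_d$ has an $\eta$-run with rational values in $[0,1]$. If $S\ge1$ is an integer and $100\,dS\eta\le2^{-S}$, then every $\eta$-run has length at least $2^{Sd}$.*

*Proof of Theorem 1.* Let $G_d$ be the arena of $\mathcal M_{d+1}$. This machine has $d+4$ registers, and each instruction has at most six constraints that are not keep constraints. By (1), the width is at most $d+24$. Positive thresholds cannot be won, and Lemmas 2(1) and 3 give $\mathrm{val}(G_d)=0$.

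The largest $S$ allowed in Lemma 3 satisfies $2^S=\Omega(1/(\eta\log(1/\eta)))$. By Lemma 2(2), winning $\mathsf{Fix}(-\varepsilon,\ell)$ therefore requires
$$\log\ell=\Omega\big((\varepsilon\log(1/\varepsilon))^{-d-1}\big).$$
This grows faster than $(1/\varepsilon)^d$, which proves the first claim.

By Lemma 1, a strategy with memory $m$ that wins $\mathsf{MPInf}(-\varepsilon)$ also wins $\mathsf{Fix}(-2\varepsilon,\ell)$ with $\ell=O(m/\varepsilon)$. So the displayed bound holds for $\log m$ too. ∎

## 4 Bounding DirFix windows

We now match the lower bound of Section 3.2.

**Theorem 2.** *For every WGA $G$ of width $k$ there is a constant $c_G$ such that, for all $0<\varepsilon\le1$, Eve wins $\mathsf{DirFix}(\mathrm{val}(G)-\varepsilon,\ell)$ with both $\ell$ and her memory at most $2^{c_G(1/\varepsilon)^{k+1}}$.*

**Corollary 1.** *In every fixed arena of width $k$, windows of length $\ell$ achieve the finite-memory value up to $O((\log\ell)^{-1/(k+1)})$. For every $k\ge25$, there is an arena of width at most $k$ in which the error is at least $(\log_2\ell)^{-1/(k-24)}$ for all large $\ell$.*

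The idea is to show that if Adam can force a loss proportional to $T$ within $T$ steps, for one sufficiently large $T$, then he can *stretch* his strategy to force arbitrarily large losses.

Fix $G$ and $\nu\in[-W,W]$. The *normalized weights* $(w-\nu)/(2W)$ lie in $[-1,1]$. Constants hidden in $O(\cdot)$ depend on $G$ only.

**Matrices.** For a letter $a=(\sigma,o)\in\Sigma\times Obs$, let $M_a(p,q)$ be the normalized weight of $(p,\sigma,q)$ if this transition exists and $q\in o$, and $\infty$ otherwise. For a non-empty word $u$, let $M_u$ be the min-plus product of the matrices of its letters. Its finite entries lie in $[-|u|,|u|]$ and occupy at most $k$ columns.

The *support* of a matrix is the relation formed by the positions of its finite entries. The support of a word $u$ is that of $M_u$. Supports multiply as relations, and there are at most $H=2^{n^2}$ of them.

We write $X\preceq Y+c$ if $X$ and $Y$ have the same support and $X(p,q)\le Y(p,q)+c$ on it. Such inequalities can be multiplied, and their constants add up. For $\rho>0$, the matrix $\rho X$ is the entrywise multiple, so $(\rho X)(\rho Y)=\rho(XY)$.

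**Trees.** In the *word game*, Eve repeatedly chooses an action and Adam answers with an arbitrary observation. A *tree for Adam* is a finite prefix-closed set of words in which every inner node has exactly one child for each action. For a proper descendant $y$ of $x$, let $[x,y]$ be the word from $x$ to $y$, and $|x,y|$ its length. A *frontier* for $x$ is a set of proper descendants that meets every branch through $x$ exactly once.

We use Colcombet's theorem on forward Ramseyan splits, for the semigroup of relations on $Q$.

**Proposition 1** ([4]). *Let the edges of a finite rooted tree be labelled in a finite semigroup $S$, and let $\varphi(x,y)$ be the product of the labels from $x$ to a proper descendant $y$. The nodes can be given levels in $\{1,\dots,|S|\}$ with the following property. Suppose $x<y$ and $x'<y'$ lie on one branch and have the same level $h$, and no node between the first and the last of them has level above $h$. Then $\varphi(x,y)\varphi(x',y')=\varphi(x,y)$.*

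**Lemma 4.** *Let $1/\delta\ge2$ be an integer. There are positive integers $L_0,\dots,L_H\le2^{O(\delta^{-k-1})}$, depending only on $G$ and $\delta$, with the following property. Take a tree for Adam with levels as above, a node $x$, and a frontier $F$ for $x$. Suppose that all nodes strictly between $x$ and $F$ have level at most $h$. Then, for every real $r\ge1$, Adam can force in the word game a finite word $v$ such that, for some $y\in F$,*
$$M_v\preceq rM_{[x,y]}+r\big(7h\delta\,|x,y|+L_h\big).$$

The essential point is that $L_h$ does not depend on $r$. We prove the lemma in Section 4.1.

*Proof of Theorem 2.* Choose $\nu\in[-W,W]$ with $\nu\ge\mathrm{val}(G)-\varepsilon/2$, and a strategy $\lambda$ with finite memory $m$ that wins $\mathsf{MPInf}(\nu)$. Put
$$\varepsilon'=\varepsilon/(8W),\qquad 1/\delta=\lceil21H/\varepsilon'\rceil,\qquad T=\lceil3L_H/\varepsilon'\rceil .$$
Let $\mathcal B$ be the set of beliefs of prefixes consistent with $\lambda$. Write $B\cdot u$ for the image of $B$ under the support of $u$. We claim that, for each $B\in\mathcal B$, Eve can force a word $u$ of length $T$ such that
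$$B\cdot u\in\mathcal B\cup\{\emptyset\}\quad\text{and}\quad M_u(p,q)\ge-\varepsilon'T\ \text{ for all }p\in B,\ q\in Q. \tag{2}$$

Suppose not. Finite games are determined, so Adam has a tree whose leaves all have depth $T$ and violate (2). Let him use Lemma 4 with $h=H$, from the root to the leaves. Let Eve continue $\lambda$ after a prefix with belief $B$, playing arbitrarily if the belief becomes empty.

The resulting word $v$ has $B\cdot v\in\mathcal B\cup\{\emptyset\}$. By Lemma 1, it also has $M_v(p,q)\ge-mn$ for all $p\in B$. The leaf $u$ given by Lemma 4 has the same support as $v$, so it violates the second part of (2). For some $p\in B$ and some $q$, we obtain
$$M_v(p,q)\le r(-\varepsilon'T+7H\delta T+L_H)\le-r\varepsilon'T/3.$$
For large $r$ this is a contradiction, and the claim follows.

Eve now plays these $T$-step strategies one after another, starting from $\{q_I\}\in\mathcal B$. In any concretization, a segment of length $\ell=\lceil2T/\varepsilon'\rceil$ has normalized weight at least $-\varepsilon'\ell-2T\ge-2\varepsilon'\ell$. Its original average weight is thus at least $\nu-4W\varepsilon'\ge\mathrm{val}(G)-\varepsilon$.

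To enforce (2), Eve need only remember $|u|$ and the vector $(\min_{p\in B}M_u(p,q))_q$ for the current prefix $u$ of the $T$-step game. These take $T^{O(1)}$ values, and $T\le2^{O((1/\varepsilon)^{k+1})}$. ∎

### 4.1 Stretching a strategy of Adam

We prove Lemma 4 by induction on $h$. For $h=0$, the frontier consists of the children of $x$. Adam copies one letter $a$ from the tree, and $M_a\preceq rM_a+r$. So $L_0=1$ works.

Let $h\ge1$, $L=L_{h-1}$ and $s=L/\delta^2$. A *mark* is a node of level $h$ strictly between $x$ and $F$. A *loop* is the word between two consecutive marks of a branch. It is *short* if its length is at most $\delta s$, and *long* otherwise. A *cut* is a mark at the end of a short loop.

Adam will divide the tree at cuts into blocks. Long blocks are stretched by the full factor $r$. The others are stretched less, and are played correspondingly more often.

**Moves.** Adam maintains a current node. A *move with factor $\rho$* applies the induction hypothesis, with $\rho$ in place of $r$, from that node. Its frontier consists of the first later nodes that are marks, belong to $F$, or are *checkpoints* (defined below). If $\rho=1$, Adam simply copies the tree.

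If the move traverses the tree word $u$, its *ideal matrix* is $\rho M_u$. Its *error* is $\rho(7(h-1)\delta|u|+L)$, or $0$ if $\rho=1$. For the whole word $v$ played, we then have
$$M_v\preceq N+(\text{sum of the errors}), \tag{3}$$
where $N$ is the product of all the ideal matrices. Note that $\rho L\le\delta\rho|u|$ when $u$ is a long loop.

**The opening.** Adam first makes moves with factor $r$, without checkpoints, until he reaches a cut or $F$. Let $b_0$ be the tree word traversed. All moves but the first and last traverse long loops, so the errors total at most $(7(h-1)+1)\delta r|b_0|+2rL$. If he has reached $F$ we are done, as we shall have $L_h\ge2L$.

Otherwise, let $e$ be the support of the short loop just completed. By a *loop support* we mean $e$, or the support of a word between two marks at or below the cut just reached. By Proposition 1, any loop supports $f,f'$ satisfy
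$$ef=e,\qquad fe=f,\qquad\text{and hence}\qquad ff'=fef'=f. \tag{4}$$
This holds even when $f$ and $f'$ come from different branches.

Put $I(q)=\{p:(p,q)\in e\}$. For a matrix $X$, define
$$I_X(q)=\bigcup_{p\,:\,X(p,q)<\infty}I(p),\qquad \widehat X(q)=\min\{X(p,q): I(p)=I_X(q)\},$$
with $\min\emptyset=\infty$. If the support of $X$ is a loop support, then $I_X=I$ by (4). So the set $I(q)$ can only grow from mark to mark along a path, and $\widehat X$ records the paths along which it does not grow.

**Blocks.** The rest of the play consists of *blocks*. A block starts at a cut $z$, with factor $\rho=1$. Its checkpoints are the descendants of $z$ at distances $s,2s,4s,\dots$. It ends when a move reaches $F$, or reaches a cut at distance at least $s$ from $z$. In the second case the block is *complete*.

The *signature* of a checkpoint $y$ consists of the support of $[z,y]$ and the vector
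$$\Big(\big\lfloor\widehat M_{[z,y]}(q)\,/\,(\delta|z,y|)\big\rfloor\Big)_{q\in Q},$$
in which $\infty$ is allowed. There are at most $K=H(2/\delta+2)^k$ signatures.

Suppose a move arrives at a checkpoint $y$, the block does not end there, and $\rho<r$. Adam then makes one *adjustment* before his next move.

- *Rewind.* If a checkpoint $y'$ strictly between $z$ and $y$ has the same signature as $y$, and $\rho'=\rho\,|z,y|/|z,y'|\le r$, he makes $y'$ the current node and $\rho'$ the factor.
- *Raise.* Otherwise, he replaces $\rho$ by $\min\{r,(1+\delta)\rho\}$.

For a finished block, write $b$ for the tree word from $z$ to its last node, $\rho_b$ for its last factor, and $N_b$ for the product of the ideal matrices of all its moves. Put $\Lambda=2^{K+K/\delta}s$.

**Lemma 5.** *Every block finishes, and the following hold.*

- *(a) If $|b|>\Lambda$, then $\rho_b=r$.*
- *(b) $N_b\preceq\rho_bM_b+2r\Lambda$, and the finite entries of $N_b$ are at most $\rho_b|b|$.*
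- *(c) $\widehat N_b\le\rho_b\widehat M_b+2\delta\rho_b|b|$ entrywise.*
- *(d) The errors of its moves total at most $(7(h-1)+3)\delta\rho_b|b|$.*

**Accepting and rejecting blocks.** The *type* of a complete block is $(|b|,M_b)$. Adam keeps a counter for each type, initially $0$. After a complete block, he adds $\rho_b$ to the counter of its type.

- If that counter is now at least $r$, he subtracts $r$ and *accepts* the block. The next block starts at its last node.
- Otherwise he *rejects* it. The next block starts again at $z$.

Counters stay in $[0,r)$. A block with $\rho_b=r$ is accepted and leaves its counter unchanged. By Lemma 5(a), only types of length at most $\Lambda$ can therefore have non-zero counters. There are at most $\Lambda(2W\Lambda+2)^{n^2}$ such types. Let $\Theta$ be $\Lambda$ times this number.

Let $\phi$ be any function of the type with $|\phi(b)|\le|b|$. For any sequence of consecutive complete blocks,
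$$\sum_{\text{all }b}\rho_b\,\phi(b)\ \le\ r\sum_{\text{accepted }b}\phi(b)+r\Theta. \tag{5}$$
Indeed, the contribution of each type to $\sum_{\text{all}}\rho_b\phi(b)-r\sum_{\text{accepted}}\phi(b)$ is its value under $\phi$ times the change in its counter.

Taking $\phi(b)=|b|$ shows that Adam cannot reject forever. The tree is finite, so he reaches some $y\in F$. Then $[x,y]=b_0b_1\cdots b_mb_{m+1}$, where $b_1,\dots,b_m$ are the accepted blocks and $b_{m+1}$ is the last block. By (5),
$$Z:=r|b_0|+\sum_{\text{all blocks}}\rho_b|b|\ \le\ r|x,y|+r\Theta. \tag{6}$$

**A coarse estimate.** Let $b$ be $b_0$ or a complete block. It ends with a short loop, whose support $f$ satisfies $f=fe=ff'$ for every loop support $f'$. Rerouting a path inside that loop changes its weight by at most $2\delta s$. The two identities give, respectively:

- (R1) If $I(q')=I(q)$, then $M_b(p,q')\le M_b(p,q)+2\delta s$.
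- (R2) If $M_b(p,q)<\infty$ and $f'$ is a loop support, then some $q'$ has $(q',q)\in f'$ and $M_b(p,q')\le M_b(p,q)+2\delta s$.

Let *group $j$* consist of $b_j$ and the rejected blocks immediately after it. Let $N_j$ be its ideal matrix, so that $N=N_0\cdots N_{m+1}$.

The ideal matrix of the opening is $rM_{b_0}$. For $j\geq1$, Lemma 5(a,b) gives $N_{b_j}\preceq rM_{b_j}+3r\Lambda$. If the group has rejected blocks, their product has a loop support by (4). Its finite entries are at most $r\Theta$, by Lemma 5(b) and (5). Using (4), (R2) and $2\delta s\le\Lambda\le\Theta$, we obtain
$$N_j\preceq rM_{b_j}+5r\Theta\qquad(0\le j\le m+1). \tag{7}$$
In particular, $N$ has the same support as $M_{[x,y]}$.

**A fine estimate.** We can afford (7) only for a bounded number of groups. Fix $(p,q)$ in the support of $[x,y]$, and choose states $p=q_{-1},q_0,\dots,q_{m+1}=q$ with
$$M_{[x,y]}(p,q)=\sum_{j=0}^{m+1}M_{b_j}(q_{j-1},q_j).$$
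We have $I(q_0)\subseteq\dots\subseteq I(q_m)$. Call $j\in\{1,\dots,m\}$ *steady* if $I(q_{j-1})=I(q_j)$. Counting $0$ and $m+1$, at most $n+2$ indices are not steady. The steady ones form at most $n+1$ maximal intervals.

We construct a path through $N$ backwards. Its state $q'_j$ after group $j$ will satisfy $I(q'_j)=I(q_j)$. Start with $q'_{m+1}=q$.

If $j$ is not steady, put $q'_{j-1}=q_{j-1}$. By (7), and by (R1) when $j\le m$, group $j$ costs at most $rM_{b_j}(q_{j-1},q_j)+6r\Theta$. As $0$ is not steady, the path will start at $p$.

Now take a maximal steady interval $J$, with common set $C=I(q_j)$. For a complete block $b$, let
$$\phi(b)=\min\{M_b(t,t'): I(t)=I(t')=C\}.$$
This is finite. To see why, take $j\in J$. By (4), the pair $(q_{j-1},q_j)$ lies in the support of $b_jb$, and an intermediate state $t$ satisfies $C\subseteq I(t)\subseteq C$.

Let $t'$ be any state with $I(t')=C$. By (R1) and $|b|\ge s$, we have $\widehat M_b(t')\le\phi(b)+2\delta|b|$. By Lemma 5(c), there is then a state $t$ with $I(t)=C$ and
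$$N_b(t,t')\le\rho_b\phi(b)+4\delta\rho_b|b|.$$
We cross all the blocks of the groups in $J$ backwards in this way. Since $\phi(b_j)\le M_{b_j}(q_{j-1},q_j)$, inequality (5) bounds their total cost by
$$r\sum_{j\in J}M_{b_j}(q_{j-1},q_j)+r\Theta+4\delta\sum\rho_b|b|,$$
where the last sum ranges over those blocks.

Adding up all groups gives $N\preceq rM_{[x,y]}+4\delta Z+(7n+13)r\Theta$. By Lemma 5(d) and the bound for the opening, the errors in (3) total at most $(7(h-1)+3)\delta Z+2rL$. Together with (6) and $L\le\Theta$, this proves the inequality of Lemma 4 for
$$L_h=(7H+7n+15)\,\Theta .$$
Finally, $\log L_h=O(\log\Lambda)=O(\delta^{-k-1}+\log L_{h-1})$, and $H$ depends only on $G$. This completes the proof of Lemma 4. ∎

## A Missing proofs from Section 3

*Proof of Lemma 1.* Consider the graph of reachable pairs of an arena state and a memory state. Every cycle has average weight at least $\nu$, since repeating it gives a concrete play consistent with the strategy. Deleting cycles from a segment leaves fewer than $mn$ transitions, and each has weight at least $\nu-2W$. This gives the first claim. For the second, take $t=\lceil2Wmn/\varepsilon\rceil$. ∎

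*Proof of Lemma 2.* We work with the integer constraints, absorbing the common denominator into $\kappa$. A *phase* is the part of a play from one visit to $q_I$ until the next.

(1) Eve plays the transcript with $R_i=2^iR$ and $X_i=R_i\theta_i$, and restarts whenever she sees $q_I$. She only remembers her position in this word, whose length is $O(R2^N)$.

Checks (C1) and (C2) are non-negative. A check (C3) of index $i$ has value at least $-\eta R_i$, and its span ends after at least $R_i$ letters of the transcript. So phases have bounded length and average weight at least $-\eta$. A concrete play that enters $\top$ has mean payoff $0$. Hence Eve wins $\mathsf{MPInf}(-\eta)$.

(2) Fix any strategy of Eve and any history ending in $q_I$. Let $\omega$ be the word she plays in this phase if Adam stays on $\mathsf{main}$. Tracks are invisible, so Adam can instead follow $\mathsf{timer}$, or any one check of $\omega$, and Eve plays the same letters until that track ends. There are three cases.

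*Case 1: $\omega$ is infinite.* Adam follows $\mathsf{timer}$, and the mean payoff is $-1$.

*Case 2: $\omega$ is finite, and some check whose span ends at position $t$ has value below $-2\varepsilon t$.* Adam follows that check. The phase has average weight below $-2\varepsilon$.

*Case 3: otherwise.* Let $\omega$ have rounds $0,\dots,N'$. Let $t_i$ be the position where round $i$ ends, and put $t_{-1}=0$. All checks of index $i$ are at least $-2\varepsilon t_i$. By (C1) and $R_i\ge1$,
$$t_i-t_{i-1}=R_i+\sum_jX_{i,j}+D+2\le(2D+3)R_i+2\varepsilon t_i .$$
Put $E=4(2D+3)$ and assume $(E+2)\varepsilon\le1/6$. We show $t_i\le ER_i$ by induction. The induction hypothesis and (C2) give $t_{i-1}\le ER_i/2+E\varepsilon t_i$, which also holds for $i=0$. Hence $t_i\le\frac34ER_i+(E+2)\varepsilon t_i$, and the bound follows.

All checks of index $i$ are therefore at least $-2E\varepsilon R_i$. Putting $\theta_i=X_i/R_i$, we get
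$$\sum_j\theta_{i,j}\le D+1,\qquad\text{and for } i\ge1,\qquad|2R_{i-1}/R_i-1|\le2E\varepsilon\le\tfrac13 .$$
Dividing (C3) by $R_i$ shows that the $\theta_i$ form a $\kappa\varepsilon$-run, for a constant $\kappa$. So $N'\ge N$. Also $R_i\ge\frac32R_{i-1}$, and thus $R_{N'-1}\ge(3/2)^{N-1}\ge\ell$.

Adam follows the check $R_{N'}-2R_{N'-1}$. His path has $\ell$ consecutive weights $-2$, so it contains a position that is not $(-\varepsilon,\ell)$-good. It then returns to $q_I$.

Repeating these choices builds a single concrete play consistent with Eve's strategy. If Case 3 occurs infinitely often, it has infinitely many positions that are not good. Otherwise, either Case 1 occurs or eventually only Case 2 does. Then the limit inferior of its averages is at most $-2\varepsilon$. In every case the play lies outside $\mathsf{Fix}(-\varepsilon,\ell)$. ∎

*Proof of Lemma 3.* A *pass* goes from one visit to $A_{1,1}$ until the next. In stage $s$, write $g=2^{-s}$.

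For the first claim, maintain $z=g$ and $x_j=\xi_jg$, with integers $0\le\xi_j<2^s$. Using begin and then $s$ bit instructions, we can obtain $u=g$ and make $y$ any multiple of $g$ in $[0,1)$. If $\xi_j+c<2^s$, use write with $y=(\xi_j+c)g$. Otherwise use wrap. Unconstrained values are set to $0$.

Each pass increments the counter, so every stage ends. Once $g\le\eta$, use halt. This violates only the constraint $z\le0$, and by at most $\eta$.

For the second claim, take any $\eta$-run and consider its stages $s\le S$. In these stages, $g\ge100\,dS\eta$.

*The grid size is preserved.* We show by induction that $|z-g|\le4\eta$ at every location $A_{j,c}$. This holds after init. The bit instruction halves earlier errors in $u$ and $y$. So, after begin and $i$ bit instructions,
$$|u-2^{-i}|\le2\eta,\qquad|y-\xi2^{-i}|\le2\eta,\qquad|z-g|\le(i+5)\eta$$
for some integer $0\le\xi<2^i$.

An $(s+1)$-st bit instruction would require $g/4\le(s+7)\eta$, by the constraint $u'\ge\frac34z$. Leaving $B_{j,c}$ after fewer than $s$ of them would require $g/2\le(\frac32s+9)\eta$, by $u\le\frac32z$. Both are impossible, so exactly $s$ bit instructions are used.

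Then $z'=u$ gives $|z-g|\le3\eta$ after write or wrap. After next, the error is at most $4\eta$ with respect to the possibly halved $g$. This completes the induction. Since $g-4\eta>\eta$, halt cannot be used in stages $1,\dots,S$.

*The counter cannot skip ahead.* Let $\xi_j$ be $0$ after init or a wrap of $x_j$, and let it be the integer $\xi$ above after a write of $x_j$. All the $\xi_j$ are $0$ when a stage begins. Just after $x_j$ is set, we have $x_j\le\xi_jg+3\eta$, and $x_j$ is set again within $d(S+2)+1$ instructions. The keep constraints therefore give, throughout,
$$x_j\le\xi_jg+7dS\eta .$$
A write thus requires $(\xi-\xi_j-c-\frac12)g\le(7dS+6)\eta<g/2$, so $\xi\le\xi_j+c$. A wrap requires $\xi_jg\ge1-\frac32g-(7dS+4)\eta>1-2g$, so $\xi_j=2^s-1$.

It follows that $\sum_j\xi_j2^{s(j-1)}$ increases by at most one per pass. A stage ends only after a pass in which every digit wraps, and this number equals $2^{sd}-1$ at the start of such a pass. Hence stage $S$ contains at least $2^{Sd}$ passes. ∎

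## B Proof of Lemma 5

The factor never decreases and never exceeds $r$, and each rewind at least doubles it. So there are finitely many rewinds. The tree is finite, so the block finishes.

At current node $y$ and factor $\rho$, call $\rho\,|z,y|$ the *size*. A move along $u$ increases the size by $\rho|u|$, a rewind preserves it, and a raise increases it. Thus the size bounds the sum of $\rho|u|$ over the moves made so far. It therefore also bounds the absolute finite entries of the product $P$ of their ideal matrices.

From one departure from a checkpoint to the next, the size at least doubles. Consequently,
$$\text{the sizes at all departures from checkpoints total at most }2\rho_b|b|. \tag{8}$$

(a) Suppose the current node is at distance more than $\Lambda$ from $z$. Its branch then contains, strictly before it, the checkpoints at distances $2^is$ for $0\le i\le K+K/\delta$. The last moves arriving at these checkpoints occurred in this order, and none was followed by a rewind.

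Two of the first $K+1$ checkpoints have the same signature. Since Adam did not rewind at the later one, he had $\rho\ge2^{-K}r$ there. As $(1+\delta)^{K/\delta}\ge2^K$, the raises at the last $K/\delta$ checkpoints bring $\rho$ to $r$. This proves (a). It also shows that no adjustment occurs beyond distance $\Lambda$.

(b) The matrices $P$ and $M_{[z,y]}$ always have the same support, because signatures include supports. Without adjustments, $N_b=M_b$ and $\rho_b=1$. Otherwise the size is at most $r\Lambda$ just after the last adjustment, so at that point $P\preceq\rho M_{[z,y]}+2r\Lambda$. Later moves multiply both sides by the same matrices. The bound on the entries was noted above.

(c) If $X(p,q)$ and $Y(q,q')$ are finite, then $I(p)\subseteq I_X(q)\subseteq I_{XY}(q')$. Hence
$$\widehat{XY}(q')=\min\{\widehat X(q)+Y(q,q'): I_X(q)=I_{XY}(q')\}.$$
The index set depends only on the supports. So a move preserves any inequality $\widehat P\le\rho\widehat M_{[z,y]}+\gamma$. Before the first adjustment, this inequality holds with $\gamma=0$.

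An adjustment preserves the set of finite entries of $\rho\widehat M_{[z,y]}$, and changes each of them by at most $\delta$ times the new size. For a raise this is immediate. For a rewind, the size is unchanged, and the equal signatures ensure that the entries of $\widehat M_{[z,y]}/|z,y|$ change by less than $\delta$. Now (8) gives (c).

(d) The terms $7(h-1)\delta\rho|u|$ total at most $7(h-1)\delta\rho_b|b|$. It remains to bound the terms $\rho L$.

Moves before the first checkpoint have factor $1$ and no error. Split the other moves into periods, each running from a departure from a checkpoint until the next arrival at one, or until the end of the block.

The first and last moves of a period contribute at most $2\rho L=2\delta^2\rho s$. This is at most $\delta$ times the size at the start of the period. By (8), these contributions total at most $2\delta\rho_b|b|$.

Every other move traverses a whole loop and ends at distance at least $s$ from $z$ without ending the block. That loop is therefore long, and $\rho L\le\delta\rho|u|$. These moves contribute at most $\delta\rho_b|b|$ in total, which proves (d). ∎
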